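# JacQuant Convergence: Lyapunov-Free Rates via a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

JacQuant (Yi et al., 2026) trains quantized models with a learned surrogate for the quantizer Jacobian. Its main theorem bounds the best expected squared gradient norm on a training window by an $O(1/(\eta T))$ term, a bias term and a variance floor. The difficulty is that the gradient noise grows with the objective gap and with a variance-reduction memory. Existing analyses of such oracles use a tuned Lyapunov function, geometrically weighted sums, or both. We prove the theorem with the standard descent inequality and one short induction. The bound has explicit constants and holds for every horizon $T$ and every stepsize $\eta\le1/L_s$. The same argument gives the companion Polyak–Łojasiewicz (PŁ) theorem with its stated contraction factor $1-\eta\mu$.

## 1 Introduction

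Quantization-aware training (QAT) must send gradients through a piecewise constant map. The straight-through estimator substitutes the identity for the missing Jacobian (Bengio et al., 2013), while JacQuant learns a substitute. For windows on which the quantization code is fixed, Theorem 1 of Yi et al. (2026) states that, for $\eta\le c/L_s$,

$$
\min_{0\le t<T}\mathbb E\|\nabla\widetilde L(W_t)\|^2\le O\big(1/(\eta T)\big)+O(\varepsilon^2)+O(\rho\sigma_{\rm vr}^2\,\eta).
$$

Here $\widetilde L$ is an $L_s$-smooth surrogate objective, $\varepsilon$ measures the Jacobian error, and $\rho\sigma_{\rm vr}^2$ is an effective variance.

With uniformly bounded noise, this would follow by telescoping. Under the actual hypotheses there is feedback: noise can raise the objective, and a higher objective permits more noise. The resulting recursion allows exponential growth, and most of the work in existing proofs goes into controlling it.

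**Key idea:** *follow the objective only when all gradients are large.* If some expected squared gradient norm is below the claimed floor, the theorem already holds. Otherwise every step lowers the expected objective, so the noise bound available at the start remains valid throughout.

We make three **contributions**:

- *A short proof of the main theorem.* Apps. A.1–A.2 contain the whole argument. It uses no Lyapunov coupling, weights, unrolled recursion or external convergence result.
- *The PŁ rate by the same route.* We obtain the stated factor $1-\eta\mu$. The original proof reaches $1-\eta\mu/4$ under additional stepsize restrictions.
- *Explicit constants.* We identify the effective variance and show by examples which dependencies are necessary.

## 2 Related Work

**Bounded noise and biased gradients.** The telescoping analysis of non-convex SGD is due to Ghadimi and Lan (2013), and the PŁ analysis follows Karimi et al. (2016). Ajalloeian and Stich (2020) extend both to biased gradients. Our Lemma 1 is a variant of their descent lemma, which we reprove.

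**Noise that grows with the gap.** Khaled and Richtárik (2023) introduced the ABC condition. Their argument, distilled in Lemma 6 of Mishchenko et al. (2020), is the simplest earlier treatment of the feedback that we know. It multiplies a recursion with growth factor $1+a$ by weights $(1+a)^{-t-1}$, telescopes, and estimates the total weight. The resulting bound contains $(1+a)^T$, as does the biased version of Demidovich et al. (2023). These results have no memory sequence.

**Variance reduction.** Li and Richtárik (2020) treat unbiased estimators with memory. They combine the gap and the memory into one potential and use a horizon-dependent stepsize. Yi et al. also build such a potential, sum its recursion, and then bound its supremum. That last step omits a factor $(1+O(\eta^2))^T$, so as written it covers $T\eta^2=O(1)$.

One can repair it by combining the potential, the weights, and the sharper estimate $\sum_{k=1}^T(1+a)^{-k}\ge T/(1+aT)$. Our contribution is a proof that needs none of these three ingredients.

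**Induction on a sublevel set.** Keeping gradient descent in its initial sublevel set is a classical device. Li et al. (2023) use it under generalized smoothness, and turn to stopping times for SGD. We apply the same device to *expected* values. The best-iterate criterion supplies the required decrease, so no stopping time is needed.

## 3 Method

### 3.1 Preliminaries: The JacQuant Update

Let $Q_\Delta$ be a uniform quantizer, possibly clipped. On a code-preserving window, $Q_\Delta(W_t)$ equals a fixed code $q$. The loss gradient $\bar v$ at $q$ is therefore fixed too. The dithered sensitivity and the target gradient are

$$
J(W)=\nabla_W\mathbb E_u[Q_\Delta(W+u)-u],\qquad \nabla\widetilde L(W)=J(W)\bar v,
$$

where the coordinates of $u$ are uniform on $[-\Delta/2,\Delta/2]$. JacQuant maintains a matrix $B_t$ approximating $J(W_t)$ and updates

$$
W_{t+1}=W_t-\eta g_t,\qquad
\mathbb E[g_t\mid\mathcal F_t]=\nabla\widetilde L(W_t)+b_t,\qquad
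b_t=(B_t-J(W_t))\bar v. \tag{1}
$$

Here $\mathcal F_t$ is the history before $g_t$ is drawn. As in the original proof, we put

$$
\varepsilon^2:=\max_{0\le t<T}\mathbb E\|b_t\|^2 .
$$

The window starts at time $0$, and its initial weights and memory are treated as deterministic.

### 3.2 The Core Idea: Fixing the Noise Level

We first compute a bound $V$ on the noise that is valid as long as the expected gap has not exceeded its initial value. We then compare the smallest expected squared gradient norm with $\varepsilon^2+L_s\eta V$.

If it exceeds this level by $\gamma>0$, each step lowers the expected gap by at least $\eta\gamma/2$. This keeps $V$ valid for the next step. The gap cannot become negative, which bounds $\gamma$.

## 4 Convergence Analysis

**Outline.** Lemma 1 reduces the algorithm to two scalar inequalities. Theorem 1 uses them at the level of the initial gap. Theorem 2 uses them at a level supplied by code preservation. Proofs are in App. A.

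### 4.1 Smoothness and the Oracle

**Assumption 1 (Smooth window).** On a convex set containing $W_0,\dots,W_T$, we have $\widetilde L\ge\widetilde L^\star$, and $\nabla\widetilde L$ is $L_s$-Lipschitz.

**Assumption 2 (ABC oracle).** There are a nonnegative adapted sequence $\sigma_t$ and scalars $A,B,C,\tilde A,\tilde B,\tilde C\ge0$, with $\tilde B<1$, such that for $t<T$,

$$
\begin{aligned}
\mathbb E\big[\|g_t-\nabla\widetilde L(W_t)\|^2\mid\mathcal F_t\big]&\le2A\big(\widetilde L(W_t)-\widetilde L^\star\big)+B\sigma_t+C,\\
\mathbb E[\sigma_{t+1}\mid\mathcal F_t]&\le2\tilde A\big(\widetilde L(W_t)-\widetilde L^\star\big)+\tilde B\sigma_t+\tilde C.
\end{aligned}
$$

These are the smoothness and oracle hypotheses used by Yi et al. Like their proof, ours allows any objective and any bias $b_t$ satisfying them. We call this the *oracle model*. Write

$$
d_t=\mathbb E[\widetilde L(W_t)-\widetilde L^\star],\qquad s_t=\mathbb E\sigma_t,\qquad r_t=\mathbb E\|\nabla\widetilde L(W_t)\|^2 .
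$$

**Lemma 1 (One step).** *Under Assumptions 1–2, for $0<\eta\le1/L_s$ and $t<T$,*

$$
d_{t+1}\le d_t-\frac\eta2\Big(r_t-\varepsilon^2-L_s\eta\,(2Ad_t+Bs_t+C)\Big), \tag{2}
$$

$$
s_{t+1}\le2\tilde Ad_t+\tilde Bs_t+\tilde C. \tag{3}
$$

*How the lemma is used.* For a gap level $D\ge0$, define the memory level and the noise level

$$
S(D)=s_0+\frac{2\tilde AD+\tilde C}{1-\tilde B},\qquad V(D)=2AD+B\,S(D)+C .
$$

Since $(1-\tilde B)S(D)\ge2\tilde AD+\tilde C$, inequality (3) gives

$$
d_t\le D,\ \ s_t\le S(D)\quad\Longrightarrow\quad 2Ad_t+Bs_t+C\le V(D),\ \ s_{t+1}\le S(D). \tag{4}
$$

### 4.2 Windowed Rates

**Theorem 1 (Non-convex rate).** *Under Assumptions 1–2, for every $T\ge1$ and $0<\eta\le1/L_s$,*

$$
\boxed{\ \min_{0\le t<T}\mathbb E\|\nabla\widetilde L(W_t)\|^2\le\frac{2d_0}{\eta T}+\varepsilon^2+L_s\eta\,V(d_0).\ }
$$

*Interpretation.* This is the main theorem of Yi et al. with $c=1$ and effective variance $V(d_0)$, which does not depend on $T$, $\eta$ or $\varepsilon$. They give no formula for $\rho\sigma_{\rm vr}^2$. Their proof ends with an $O(\eta)$ term whose constant, like ours, depends on the oracle constants and the initial state. App. B covers the other readings of their constants, including the first-moment definition of $\varepsilon$ printed in their statement.

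**Assumption 3 (PŁ).** For some $\mu>0$, we have $\|\nabla\widetilde L\|^2\ge2\mu(\widetilde L-\widetilde L^\star)$ on the window.

**Theorem 2 (PŁ rate).** *On a code-preserving window satisfying Assumptions 1–3, let $0<\eta\le1/L_s$ and $\eta\mu\le1$. With $D=\|\bar v\|^2/(2\mu)$, for all $t\le T$,*

$$
d_t\le(1-\eta\mu)^td_0+\frac{\varepsilon^2+L_s\eta\,V(D)}{2\mu}.
$$

*Interpretation.* This is Theorem 2 of Yi et al. We make explicit the condition $\eta\mu\le1$, which keeps the contraction factor nonnegative. Code preservation is used only to bound the gradient. Without that bound, a smaller stepsize gives the form of the rate derived in their appendix.

**Proposition 1 (PŁ rate in the oracle model).** *Let $\hat A=A+B\tilde A/(1-\tilde B)$. Under Assumptions 1–3, suppose that $0<\eta\le1/L_s$, $\eta\mu\le1-\tilde B$ and $4L_s\eta\hat A\le\mu$. Then, for all $t\le T$,*

$$
d_t\le(1-\eta\mu/2)^td_0+\frac{\varepsilon^2+L_s\eta\,V(0)}{\mu}.
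$$

## 5 Examples

Three one-dimensional examples show the limits of the oracle model. In each, $L_s=1$, $\widetilde L^\star=0$, $\sigma_t=0$, and unspecified oracle constants are zero. The $\xi_t$ are independent uniform signs.

**The floor must depend on the initial gap.** Fix $A,H>0$ and $0<\eta\le1$, and put $M=\sqrt{2AH}$. Let $\widetilde L(w)=H+w^2/2$ on $[-M,M]$, a local basin at height $H$. Take $g_t=W_t+M\xi_t$ and $W_0^2=\eta M^2/(2-\eta)$.

The iterates remain in $[-M,M]$, and Assumption 2 holds. Since $r_{t+1}=(1-\eta)^2r_t+\eta^2M^2$, we have $r_t=2\eta AH/(2-\eta)$ for every $t$. As $\eta\to0$, the ratio of this value to our floor $2\eta Ad_0$ tends to $1/2$.

**The gap can grow exponentially.** Let $\widetilde L(w)=w^2/2$, $W_0=1$, $\eta=1/2$ and $g_t=(1+2\xi_t)W_t$. Assumptions 1–3 hold with $A=4$ and $\mu=1$, yet $r_t=2d_t=(5/4)^t$. Thus the minimum in Theorem 1 cannot be replaced by an average, and Theorem 2 needs its gradient bound.

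**A first moment of the bias is not enough.** Let $\widetilde L(w)=w^2/2$, $W_0=1$ and $g_t=W_t-\zeta$, where $\zeta\sim\mathrm{Bernoulli}(p)$ is drawn before time $0$. Assumption 2 holds with $C=1$, and $\mathbb E|b_t|=p$.

When $\zeta=1$ the iterate never moves, so $r_t\ge p$ for all $t$. A bound $O(1/(\eta T)+p^2+\eta)$ therefore fails for $\eta=p^2$, $T\ge p^{-4}$ and $p\to0$.

## 6 Discussion and Future Work

Theorem 1 does not require the trajectory to be stable. It needs control of the gap only when every expected gradient is large, and descent provides that control. The induction uses only monotonicity of the scalar noise bounds and an invariant level for the memory, so it may be useful for other estimators with memory.

Our scope is the two windowed rates. We do not revisit the results of Yi et al. on learning $B_t$ or on composing windows, and we use none of them.

## References

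- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Bengio, N. Léonard and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- Y. Demidovich, G. Malinovsky, I. Sokolov and P. Richtárik. A guide through the zoo of biased SGD. *NeurIPS*, 2023. arXiv:2305.16296.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023. arXiv:2002.03329.
- H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.
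- Z. Li and P. Richtárik. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013, 2020.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. arXiv:2006.05988, 2020.
- K. Yi, V. Vivekraja, H. Khaitan and S. Li. JacQuant: STE-free quantization-aware training via learned Jacobian surrogates. arXiv:2605.25469, 2026.

## A Missing Proofs

### A.1 Proof of Lemma 1

All expectations are finite: if $d_t,s_t,r_t$ are finite, Assumption 2 bounds $\mathbb E\|g_t\|^2$ and $s_{t+1}$, and smoothness then bounds $d_{t+1}$ and $r_{t+1}$.

Inequality (3) is the expectation of the second line of Assumption 2. For (2), write $\nabla_t=\nabla\widetilde L(W_t)$, $e_t=g_t-\nabla_t$ and $\theta=L_s\eta\le1$. Smoothness gives

$$
\begin{aligned}
\frac2\eta\big(\widetilde L(W_{t+1})-\widetilde L(W_t)\big)
&\le-2\langle\nabla_t,g_t\rangle+\theta\|g_t\|^2\\
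&=-(2-\theta)\|\nabla_t\|^2-2(1-\theta)\langle\nabla_t,e_t\rangle+\theta\|e_t\|^2 .
\end{aligned}
$$

By (1), $-2\mathbb E\langle\nabla_t,e_t\rangle=-2\mathbb E\langle\nabla_t,b_t\rangle\le r_t+\varepsilon^2$. Hence

$$
\frac2\eta(d_{t+1}-d_t)\le-r_t+\varepsilon^2+\theta\,\mathbb E\|e_t\|^2 .
$$

Finally, $\mathbb E\|e_t\|^2\le2Ad_t+Bs_t+C$ by Assumption 2. ∎

### A.2 Proof of Theorem 1

Let $\gamma=\min_{t<T}r_t-\varepsilon^2-L_s\eta V(d_0)$. We must show that $\gamma\le2d_0/(\eta T)$, so we may assume $\gamma>0$. We claim that

$$
d_t\le d_0-t\eta\gamma/2\quad\text{and}\quad s_t\le S(d_0)\qquad(0\le t\le T).
$$

This holds at $t=0$. If it holds at some $t<T$, then $d_t\le d_0$, so (4) applies with $D=d_0$. It gives $s_{t+1}\le S(d_0)$ and, together with (2),

$$
d_{t+1}\le d_t-\frac\eta2\big(r_t-\varepsilon^2-L_s\eta V(d_0)\big)\le d_t-\frac{\eta\gamma}2 .
$$

This proves the claim. At $t=T$ it yields $0\le d_T\le d_0-T\eta\gamma/2$, as required. ∎

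### A.3 Proof of Theorem 2

In each coordinate, the dithered mean is $\Delta^{-1}\int_{w-\Delta/2}^{w+\Delta/2}Q_\Delta(x)\,dx$. Hence $J$ is diagonal wherever it is defined, with entries

$$
\frac{Q_\Delta(w+\Delta/2)-Q_\Delta(w-\Delta/2)}{\Delta}\in\{0,1\}, \tag{5}
$$

where we take $Q_\Delta$ right-continuous. So $\|\nabla\widetilde L\|\le\|\bar v\|$ on the window, and Assumption 3 gives $d_t\le D$ for all $t<T$.

By (4) and induction, $s_t\le S(D)$ throughout. Now (2), (4) and $r_t\ge2\mu d_t$ give

$$
d_{t+1}-F\le(1-\eta\mu)(d_t-F),\qquad F=\frac{\varepsilon^2+L_s\eta V(D)}{2\mu}.
$$

Therefore $d_t\le(1-\eta\mu)^td_0+F$. ∎

### A.4 Proof of Proposition 1

Put $\lambda=1-\eta\mu/2$, $F=(\varepsilon^2+L_s\eta V(0))/\mu$ and $D_t=\lambda^td_0+F$. We show by induction that $d_t\le D_t$ and $s_t\le S(2D_t)$. Both hold at $t=0$.

Since $V(2D_t)=V(0)+4\hat AD_t$, inequality (2) and Assumption 3 give

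$$
d_{t+1}\le(1-\eta\mu)D_t+\frac\eta2\big(\mu F+4L_s\eta\hat AD_t\big)\le\lambda D_t+(1-\lambda)F=D_{t+1}.
$$

Also $(1+\tilde B)D_t\le2\lambda D_t\le2D_{t+1}$, so (3) gives

$$
s_{t+1}\le2\tilde AD_t+\tilde B\,S(2D_t)+\tilde C\le S\big((1+\tilde B)D_t\big)\le S(2D_{t+1}).
$$

This completes the induction. ∎

## B Constants in the Original Statement

The original statement admits several readings. This appendix checks that each is covered. Nothing here is needed for App. A.

**The initial memory as a transient.** In the original non-convex proof, $s_0$ enters only through an $O(\eta^2)$ correction to the initial gap. To obtain this form, put

$$
\kappa=\frac{L_s\eta^2B}{2(1-\tilde B)},\qquad d_t'=d_t+\kappa\tilde B^ts_0,\qquad s_t'=s_t-\tilde B^ts_0 .
$$

Substitution, using $d_t\le d_t'$, shows that $(d_t',s_t')$ also satisfies (2)–(3). App. A.2 does not use the sign of the memory at positive times. So Theorem 1 also holds with $(d_0,s_0)$ replaced by $(d_0+\kappa s_0,\,0)$.

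**The effective variance as a uniform bound.** The bias/variance lemma of Yi et al. suggests reading $\rho\sigma_{\rm vr}^2$ as a constant for which

$$
\mathbb E\|g_t-\nabla\widetilde L(W_t)\|^2\le K(\varepsilon^2+\rho\sigma_{\rm vr}^2).
$$

Our proofs use the noise bound only in expectation, so we may then take $A=B=0$ and $C=K(\varepsilon^2+\rho\sigma_{\rm vr}^2)$. Theorem 1 gives

$$
\min_{t<T}r_t\le\frac{2d_0}{\eta T}+(1+K)\varepsilon^2+KL_s\,\rho\sigma_{\rm vr}^2\,\eta .
$$

**The bias as a first moment.** The printed statement uses $\varepsilon_1=\sup_t\mathbb E\|B_t-J(W_t)\|\,\|\bar v\|$, whereas its proof uses our $\varepsilon$. The third example of Sec. 5 shows that a first moment does not suffice in the oracle model.

It does suffice for the exact dithered quantizer of Sec. 3.1. There $\nabla\widetilde L$ takes finitely many values by (5), so Assumption 1 forces it to equal one vector $z$ on the window. Consequently,

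$$
d_{t+1}=d_t-\eta\|z\|^2-\eta\langle z,\mathbb Eb_t\rangle\le d_t-\frac\eta2\,(r_t-\varepsilon_1^2).
$$

This is (2) with $\varepsilon_1$ in place of $\varepsilon$ and no noise term. In that setting, Theorems 1 and 2 therefore hold with the printed $\varepsilon_1$, whatever nonnegative value is assigned to $\rho\sigma_{\rm vr}^2$.
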